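# Efron–Stein Inequalities and the Spectrum of Nonlinear Random Matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies the spectrum of a Hermitian matrix that is a function of independent random variables, assuming that its coordinate differences are small in Frobenius norm compared with its Efron–Stein variance proxy. If the function also commutes with sign changes and with enough permutations, the matrix has no outlying eigenvalues. In particular, for equivariant Frobenius-Lipschitz functions of Gaussian matrices, convergence of moments implies convergence of operator norms. The proofs rest on a higher-order Efron–Stein inequality whose main term has no dimensional factor.

## 1. Introduction

The matrix Efron–Stein inequalities of Paulin, Mackey and Tropp [PMT] bound the norm of a matrix-valued function of independent variables through the effect of resampling one variable at a time. They need no formula for the function. In return, they give the norm only up to a dimensional factor, and they cannot tell whether a given interval contains an eigenvalue.

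Sharp answers are known for models with more structure. They are available for Gaussian series [BBvH], independent sums [BvH, T], and noncommutative polynomials in classical ensembles [HT, S, A, CGTV]. The proofs use that structure to compare the matrix with an explicit model or to expand its expected traces.

This paper shows that resampling estimates alone can give sharp information. We assume that the coordinate differences are small in Frobenius norm, relative to the variance proxy, by a polylogarithmic factor. Theorem 3.1 shows that a bounded random matrix of this kind is small whenever finitely many of its Hoeffding components are small. The number of components does not depend on the dimension. Applied to smooth spectral cutoffs, it has three consequences.

- For discrete inputs whose probabilities are bounded below, the spectrum is described to leading order by the approximate eigenvectors that are stable under resampling (Theorem 4.1).
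- If the function commutes with sign changes and with a transitive group of permutations, every eigenvalue lies near a fixed positive fraction of the mean spectral distribution (Theorem 5.2).
- For equivariant Frobenius-Lipschitz functions of Gaussian matrices, *convergence of moments implies strong convergence* (Corollary 6.2).

The last statement requires no knowledge of the limit and no rate of convergence. It covers expressions that mix matrix products with odd entrywise Lipschitz maps. It also covers all uniformly log-concave multi-matrix models that are invariant under signed permutations.

**Remark 1.1 (Prior Work).** The Frobenius parameter used below is a nonlinear version of the one in [BBvH]. Our estimate for Gaussian series is a variant of a result in [BKNPW], and we use their proof. Bounds for matrix polynomials in terms of flattenings appear in [HP] and [BLNvH], and [RT] derives such bounds by iterating [PMT]. These bounds concern a fixed degree and lose constant or logarithmic factors. Sharp results for particular nonlinear models include [FM] on kernel matrices and [BDM] on nonlinearly correlated entries. Multi-matrix models are studied in [GS, DJ]. Where the earlier sharp theories apply, their error bounds are much better than ours.

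### 1.1 Technical Approach

Let $Y=h(X)$, where $h$ is a cutoff around a set that should be free of eigenvalues. It suffices to prove $\|Y\|<1$. Constant factors can therefore be lost in estimates for $Y$ without losing precision in the spectrum of $X$.

We run the resampling semigroup $T_t$, which is the continuous-time form of the chain behind the kernel coupling in [PMT]. At short times, $T_tY$ is close to $Y$. At long times, $T_tY$ is controlled by the low-order Hoeffding components of $Y$, with a doubly exponentially small remainder. The main step is a quantitative backward uniqueness estimate that carries smallness from long times to short times.

Our formula for the derivative of the semigroup is modeled on [IvHV]. The idea of deriving analyticity of a semigroup from bounds on random sums goes back to Pisier [P]. Here analyticity holds only up to an additive error, so we work with finite differences.

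## 2. Notation and Preliminaries

The letters $C,c$ denote positive universal constants that may change from line to line. We write $\|\cdot\|$ for the operator norm, $\|\cdot\|_F$ for the Frobenius (Hilbert–Schmidt) norm, and $\|\cdot\|_q$ for the $L_q$ norm. For a random operator $F$, put
$$\|F\|_*=(\mathbb E\|F\|^2)^{1/2}.$$
The mean empirical spectral distribution of a random Hermitian matrix $X$ is $\mu_X$.

### 2.1 Resampling

Let $Z=(Z_1,\dots,Z_n)$ have independent coordinates in Polish spaces, and let $\widetilde Z$ be an independent copy. The vector $Z^{(j)}$ is $Z$ with $Z_j$ replaced by $\widetilde Z_j$. Set $\Delta_jF=F(Z)-F(Z^{(j)})$, and let $\mathbb E_j$ integrate out coordinate $j$. The scalar Efron–Stein inequality states that $\operatorname{Var}f\le\sum_j\mathbb E(\Delta_jf)_+^2$.

### 2.2 Hoeffding Components and Flattenings

Every square-integrable function has an orthogonal decomposition
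$$\psi=\sum_{S}\psi_S,\qquad \psi_S=\prod_{j\in S}(I-\mathbb E_j)\prod_{j\notin S}\mathbb E_j\,\psi .$$
Let $\mathcal L_k$ be the space of $\mathbb C^d$-valued functions whose components all have $|S|=k$. For a $d\times d$ matrix function $Y$, define the *flattening* $Y^{[k,l]}:\mathcal L_l\to\mathcal L_k$ by
$$\langle\varphi,Y^{[k,l]}\psi\rangle=\sum_{S\cap T=\emptyset}\mathbb E\langle\varphi_S,Y\psi_T\rangle .$$
Its $(S,T)$ block is the integral operator with kernel $Y_{S\cup T}$. Put
$$\mathrm{fl}_m(Y)=\max_{k+l\le m}\|Y^{[k,l]}\|.$$

We need two bounds:
$$\|Y^{[k,l]}\|_F^2\le\binom{k+l}{k}\mathbb E\|Y\|_F^2,\qquad 
\|Y^{[k,l]}\|\le2^{k+l}\sup_{\psi\in\mathcal L_l,\ \|\psi\|_2=1}\|Y\psi\|_2. \tag{2.1}$$
The first follows from Parseval's identity. For the second, let $I$ be a uniformly random set of coordinates. The average over $I$ of $\mathbb E\langle\sum_{S\subset I}\varphi_S,\,Y\sum_{T\subset I^c}\psi_T\rangle$ equals $2^{-k-l}\langle\varphi,Y^{[k,l]}\psi\rangle$.

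## 3. A Higher-Order Efron–Stein Inequality

### 3.1 Setup

Let $X=H(Z)$ be a square-integrable $d\times d$ Hermitian matrix. Define the random variables
$$u(X)=\Big\|\sum_j(\Delta_jX)^2\Big\|^{1/2},\qquad 
w(X)=\sup_{x\in\mathbb C^n,\ |x|=1}\Big\|\sum_jx_j\Delta_jX\Big\|_F .$$
The variance proxy of [PMT] is $\frac12\mathbb E[\sum_j(\Delta_jX)^2\mid Z]$. Fix positive numbers
$$\sigma\ge\|u(X)\|_4,\qquad v\ge\|w(X)\|_4 .$$
For a Wigner matrix with entries $\pm d^{-1/2}$, one can take $\sigma\asymp1$ and $v\asymp d^{-1/2}$.

By duality, $\sum_j|\xi^*(\Delta_jX)\zeta|^2\le w(X)^2$ for all unit vectors $\xi,\zeta$. Summing over a basis and applying the scalar Efron–Stein inequality give, respectively,
$$u(X)\le\sqrt d\,w(X)\qquad\text{and}\qquad \operatorname{Var}\|X\|\le\mathbb E\,w(X)^2. \tag{3.1}$$

### 3.2 The Inequality

**Theorem 3.1 (Higher-Order Matrix Efron–Stein).** *There is a universal constant $C$ with the following property. Let $Y$ be a $d\times d$ Hermitian function of $Z$ with $\|Y\|\le1$. Suppose that $\|u(Y)\|_2\le s$, where $s\ge1$. For every $\tau\in(0,1]$ and every integer $m\ge(2s/\tau)^C$,*
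$$\|Y\|_*\le\tau+e^m\Big(\mathrm{fl}_m(Y)+\|w(Y)\|_2\log^{3/2}(2d)\Big).$$

The proof occupies Sections 7–9. Along the way we obtain the first-order bound
$$\|X-\mathbb EX\|_*\le C\big(\sigma+v\log^{3/2}(2d)\big). \tag{3.2}$$

### 3.3 From the Inequality to the Spectrum

Call a real function $h\in C_c^3(\mathbb R)$ *$\varepsilon$-smooth* if $\|h^{(k)}\|_\infty\le C_0\varepsilon^{-k}$ for $0\le k\le3$, where $C_0$ is a large fixed constant. An *$\varepsilon$-cutoff* of a bounded set $B$ is an $\varepsilon$-smooth function with values in $[0,1]$ that equals one on $B$ and is supported within distance $\varepsilon$ of $B$. Such a function always exists, by convolution.

**Lemma 3.2 (Functional Calculus).** *If $h$ is $\varepsilon$-smooth, then pointwise*
$$u(h(X))\le \frac{C\,u(X)}{\varepsilon},\qquad w(h(X))\le\frac{C\,w(X)}{\varepsilon}\Big(1+\frac{u(X)}{\varepsilon}\Big).$$

The proof is in Appendix B.

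**Proposition 3.3 (Excluding Eigenvalues).** *Let $\sigma=1$, $\varepsilon\in(0,1]$ and $m=\lceil(2/\varepsilon)^C\rceil$, with $C$ a large universal constant. Assume $v\log^{3/2}(2d)\le e^{-2m}$. If $h$ is an $\varepsilon$-cutoff of $B$ and $\mathrm{fl}_m(h(X))\le e^{-m}/8$, then*
$$\mathbb P\{X\text{ has an eigenvalue in }B\}\le Cv^2/\varepsilon^4 .$$

*Proof.* Let $Y=h(X)$. Lemma 3.2 gives $\|u(Y)\|_2\le C/\varepsilon$ and $\|w(Y)\|_2\le Cv/\varepsilon^2$. Theorem 3.1 with $\tau=1/4$ yields $\mathbb E\|Y\|\le1/2$. An eigenvalue in $B$ forces $\|Y\|=1$. Apply (3.1) and Chebyshev's inequality. ∎

## 4. Example: Stable Approximate Eigenvectors

Our first consequence needs no symmetry. The *energy* of a random vector $\psi(Z)\in\mathbb C^d$ is
$$\mathcal E(\psi)=\tfrac12\sum_j\mathbb E|\Delta_j\psi|^2=\sum_S|S|\,\|\psi_S\|_2^2 .$$
Consider the deterministic set
$$\Sigma(E,\eta)=\big\{\lambda\in\mathbb R:\ \|(X-\lambda)\psi\|_2\le\eta\ \text{ for some }\psi\text{ with }\|\psi\|_2=1,\ \mathcal E(\psi)\le E\big\}.$$

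**Theorem 4.1 (Description of the Spectrum).** *For $\varepsilon,\alpha\in(0,1]$ there are $E,\delta>0$, depending only on $\varepsilon$ and $\alpha$, with the following property. Suppose that each $Z_j$ takes finitely many values, each with probability at least $\alpha$, and that $v\log^{3/2}(2d)\le\delta\sigma$. Put $\Sigma=\Sigma(E,3\varepsilon\sigma)$ and $p_0=Cv^2/(\sigma^2\varepsilon^4)$.*

1. *With probability at least $1-p_0$, the spectrum of $X$ is contained in $\Sigma$.*
2. *For each $\lambda\in\Sigma$, with probability at least $1-p_0$, some eigenvalue of $X$ is within $7\varepsilon\sigma$ of $\lambda$.*

*Proof.* Scale so that $\sigma=1$. Hypercontractivity [O, Ch. 10] provides $K=K(\alpha)$ such that $\|\psi\|_4\le K^m\|\psi\|_2$ for functions of degree at most $m$. The vector case follows from the scalar case by Minkowski's inequality.

(1) By exhaustion, it suffices to exclude eigenvalues from a bounded set $B\subset\Sigma^c$. Take $h$ and $m$ as in Proposition 3.3, and suppose that $\mathrm{fl}_m(h(X))>e^{-m}/8$. By (2.1), some unit function $\psi$ of degree at most $m$ satisfies $\|h(X)\psi\|_2\ge(2e)^{-m}/8$.

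Choose a smooth partition $\sum_k\chi_k^2=1$ by translates of a function supported in an interval of length $2\varepsilon$. Put $h_k=h\chi_k$. Every signed sum $g=\sum_k\pm h_k$ is $\varepsilon$-smooth up to a constant factor. The product rule for differences and Lemma 3.2 give
$$\mathcal E(g(X)\psi)\le C\varepsilon^{-2}\,\mathbb E\big[u(X)^2|\psi|^2\big]+Cm\le C(\varepsilon^{-2}K^{2m}+m).$$
Averaging over the signs gives the same bound for $\sum_k\mathcal E(h_k(X)\psi)$.

We also have $\sum_k\|h_k(X)\psi\|_2^2=\|h(X)\psi\|_2^2$. Hence some $h_k(X)\psi$, once normalized, has energy at most a number $E(\varepsilon,\alpha)$. The support of $h_k$ is within $3\varepsilon$ of a single point of $B$. That point belongs to $\Sigma$, a contradiction. So Proposition 3.3 applies.

(2) Let $\psi$ witness $\lambda\in\Sigma$, and let $Y=h(X)$ for an $\varepsilon$-cutoff $h$ of $[\lambda-6\varepsilon,\lambda+6\varepsilon]$. Then $\|(I-Y)\psi\|_2\le1/2$. The truncation $\psi'$ of $\psi$ at degree $M=\lceil64E\rceil$ is within $1/8$ of $\psi$.

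Write $\xi=\|Y\|-\mathbb E\|Y\|$. Since $|\xi|\le1$, (3.1) and Lemma 3.2 give
$$3/8\le\|Y\psi'\|_2\le\mathbb E\|Y\|+K^M\|\xi\|_4\le\mathbb E\|Y\|+CK^M\sqrt v/\varepsilon .$$
For small $\delta$ we obtain $\mathbb E\|Y\|\ge1/4$. Chebyshev's inequality then bounds $\mathbb P\{Y=0\}$ by $p_0$. ∎

## 5. Application: Symmetry Excludes Outliers

**Definition 5.1 (Equivariance).** Suppose that the $Z_j$ are real and symmetrically distributed. Assign to each coordinate $j$ a pair $\{a_j,b_j\}$ of row indices. Repeated pairs and $a_j=b_j$ are allowed. We call $X=H(Z)$ *$\beta$-equivariant* if two conditions hold.

- For every $s\in\{\pm1\}^d$, replacing each $z_j$ by $s_{a_j}s_{b_j}z_j$ conjugates $H(z)$ by $\operatorname{diag}(s)$.
- A group permutes the rows and the coordinates, respecting the assigned pairs and the law of $Z$. Each of its elements conjugates $H$ by the corresponding permutation matrix, and each orbit of rows has size at least $\beta d$.

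For example, take any function of independent GOE matrices that commutes with simultaneous conjugation by signed permutation matrices. It is $1$-equivariant. Smaller values of $\beta$ accommodate rectangular blocks.

**Theorem 5.2 (No Outliers).** *There is a universal constant $C$ with the following property. Let $X$ be $\beta$-equivariant, let $\varepsilon\in(0,1]$, and put $\delta=\exp(-(2/\varepsilon)^C)$. Assume $v\log^{3/2}(2d)\le\delta\sigma$. Then, with probability at least $1-Cv^2/(\sigma^2\varepsilon^4)$, every eigenvalue $\lambda$ of $X$ satisfies*
$$\mu_X\big([\lambda-2\varepsilon\sigma,\ \lambda+2\varepsilon\sigma]\big)\ge\beta^2\delta .$$

### 5.1 A Bound for the Flattenings

Let $Y=h(X)$ and $k+l\le m$. The symmetries act unitarily on each $\mathcal L_l$, and $Y^{[k,l]}$ intertwines these actions. If this Hilbert–Schmidt operator is nonzero, its top singular subspace in $\mathcal L_l$ is therefore finite-dimensional and invariant.

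The space $\mathcal L_l$ is spanned by functions $e_a\prod_{j\in S}f_j(z_j)$, where $|S|=l$ and each $f_j$ is even or odd. The sign changes act on such a function by a character $s\mapsto\prod_{b\in A}s_b$. Here $|A|$ is odd and at most $2l+1$. In particular, $A$ is nonempty.

The singular subspace contains a vector with one such character, and so it contains vectors with all permuted characters. The images of $A$ cover an orbit of rows, so there are at least $\beta d/(2m+1)$ of them. The top singular value has at least this multiplicity. By (2.1),
$$\mathrm{fl}_m(h(X))^2\le\frac{(2m+1)2^m}{\beta}\int h^2\,d\mu_X. \tag{5.1}$$

### 5.2 Proof of Theorem 5.2

Scale so that $\sigma=1$, and take $m$ from Proposition 3.3. By symmetry, $\mathbb EX$ is diagonal with at most $1/\beta$ distinct entries. Let $D$ be the set of points within a large constant distance of these entries. By (3.1) and (3.2), the spectrum lies in $D$ except with probability $Cv^2$.

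Let $B$ consist of those $\lambda\in D$ with $\mu_X([\lambda-2\varepsilon,\lambda+2\varepsilon])<\beta^2\delta$. Cover $D$ by $C/(\beta\varepsilon)$ intervals of length $\varepsilon$. In each interval that meets $B$, select a point of $B$. The $2\varepsilon$-neighborhoods of these points cover the support of an $\varepsilon$-cutoff $h$ of $B$. Hence
$$\int h^2\,d\mu_X\le C\beta\delta/\varepsilon .$$
If the constant defining $\delta$ is large enough, then (5.1) gives $\mathrm{fl}_m(h(X))\le e^{-m}/8$, and also $\delta\le e^{-2m}$. Proposition 3.3 completes the proof. ∎

## 6. Application: Strong Convergence

Say that $X=H(Z)$ is *$(L,\beta)$-regular* if $Z$ is a standard Gaussian vector, $X$ is $\beta$-equivariant, and
$$\|H(z)-H(z')\|_F\le Ld^{-1/2}|z-z'|\qquad\text{for all }z,z'.$$
A GOE matrix with off-diagonal variance $1/d$ is $(\sqrt2,1)$-regular.

**Corollary 6.1 (Lipschitz Functions of Gaussians).** *Let $X$ be $(L,\beta)$-regular. Then $\|X-\mathbb EX\|\le CL$ except with probability $e^{-cd}$. Moreover, let $\varepsilon\in(0,1]$ and $\delta=\exp(-(2/\varepsilon)^C)$, and assume $d\ge1/\delta$. Except with probability $2e^{-c\varepsilon^2d}$, every eigenvalue $\lambda$ satisfies*
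$$\mu_X([\lambda-\varepsilon L,\lambda+\varepsilon L])\ge\beta^2\delta .$$

*Proof.* Convolution with a narrow Gaussian preserves the hypotheses and changes $H$ by an arbitrarily small amount, uniformly. So we may assume that $H$ has bounded second derivatives.

Write $Z_j=M^{-1/2}\sum_{i\le M}Z_{ji}$ with independent standard Gaussians $Z_{ji}$. Regard these as the coordinates, which preserves equivariance. With $\theta_{ji}=M^{-1/2}(Z_{ji}-\widetilde Z_{ji})$, Taylor's formula gives
$$w(X)\le Ld^{-1/2}\max_j\Big(\sum_i\theta_{ji}^2\Big)^{1/2}+C_H\Big(\sum_{j,i}\theta_{ji}^4\Big)^{1/2}.$$
The right side tends to $\sqrt2Ld^{-1/2}$ in $L_4$ as $M\to\infty$. For large $M$, (3.1) lets us take $v=2L/\sqrt d$ and $\sigma=2L$.

Apply (3.2), and apply Theorem 5.2 with $\varepsilon/5$. Its proof used Chebyshev's inequality only for $\|X-\mathbb EX\|$ and $\|h(X)\|$. These are Lipschitz functions of $Z$, with constants $L/\sqrt d$ and $C/(\varepsilon\sqrt d)$. Gaussian concentration gives the stated probabilities. ∎

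**Corollary 6.2 (Moments Determine Norms).** *Fix $L,\beta,k$. For each $d$, let $\mathbf X^d=(X^d_1,\dots,X^d_k)$ be $(L,\beta)$-regular matrices with the same inputs and the same symmetries. Let $\mathbf x$ be a self-adjoint tuple in a unital $C^*$-algebra with a faithful tracial state $\varphi$. Suppose that*
$$d^{-1}\,\mathbb E\operatorname{tr}q(\mathbf X^d)\to\varphi(q(\mathbf x))$$
*for every noncommutative polynomial $q$. Then $\|q(\mathbf X^d)\|\to\|q(\mathbf x)\|$ almost surely for every $q$.*

*Proof.* Equivariance gives $\beta\|\mathbb EX_i^d\|^2\le d^{-1}\mathbb E\operatorname{tr}(X_i^d)^2$, which is bounded. By Corollary 6.1, all the norms $\|X_i^d\|$ are below a constant $R$ with exponentially high probability.

Clip the eigenvalues of each $X_i^d$ to $[-R,R]$. This operation is equivariant and contracts Frobenius distances. By Gaussian concentration, it does not change the limiting moments.

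Passing to $q^*q$, we may assume that $q$ is self-adjoint. The polynomial in the clipped matrices is bounded and $(L',\beta)$-regular, with $L'$ independent of $d$. Its mean spectral distribution converges weakly to the law of $q(\mathbf x)$. By faithfulness, that law has support equal to the spectrum of $q(\mathbf x)$.

The mean mass of any closed set disjoint from this spectrum tends to zero. Corollary 6.1 and the Borel–Cantelli lemma therefore give $\limsup\|q(\mathbf X^d)\|\le\|q(\mathbf x)\|$. Gaussian concentration also shows that the empirical spectral distributions converge almost surely, which gives the lower bound. ∎

With Voiculescu's asymptotic freeness, this recovers strong convergence for GOE matrices [S]. The next two statements need no explicit limit.

**Corollary 6.3 (Log-Concave Matrix Models).** *Let $\mathbf X^d$ be a $k$-tuple of real symmetric matrices with density proportional to $\exp(-d\,U_d)$. Assume that $U_d$ is invariant under simultaneous conjugation by signed permutation matrices. Assume also that $U_d-\frac\kappa2\sum_i\|X_i\|_F^2$ is convex, for a fixed $\kappa>0$. Then convergence of the expected normalized traces of all polynomials, as in Corollary 6.2, implies almost sure convergence of their norms.*

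*Proof.* Caffarelli's theorem [C] says that the Brenier map from the standard Gaussian law to this law is $(\kappa d)^{-1/2}$-Lipschitz. By uniqueness, this map commutes with the orthogonal symmetries of the two laws. So the tuple has the law of a $(\kappa^{-1/2},1)$-regular tuple. The proof of Corollary 6.2 uses only summable probability bounds, so it applies. ∎

**Example 6.4 (Entrywise Nonlinearities).** Start with finitely many independent GOE or real Ginibre matrices with off-diagonal variance $1/d$. Apply any fixed finite sequence of the following operations: linear combinations, products, transposes, extraction of the diagonal, and entrywise maps $A\mapsto d^{-1/2}f(d^{1/2}A)$ with $f$ odd and Lipschitz. Matrices may be reused, as in a recurrent network.

If the result is symmetric, it agrees with an $(L,1)$-regular matrix outside an event of probability $O(e^{-cd})$, with $L$ independent of $d$. It therefore has no outliers.

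To see this, maintain by induction equivariance, the Lipschitz bound, and $\mathbb E\|A\|_F^2=O(d)$. Only products need attention. The mean of each factor is a bounded multiple of the identity. Apply Corollary 6.1 to its symmetric part and to $i$ times its antisymmetric part. This bounds the norm of the factor with exponentially high probability. Before multiplying, replace the factor by its Frobenius projection onto a large operator-norm ball.

## 7. The Resampling Semigroup

We now prove Theorem 3.1. In this section $F(Z)$ is square integrable and takes values in the Hilbert–Schmidt operators between two separable Hilbert spaces. The definition of $w(F)$ is unchanged.

Fix $p=\lceil\log(2d)\rceil$, and define the seminorm
$$\nu(F)=\sqrt p\,\|w(F)\|_2+e^{-p}\Big(\sum_j\mathbb E\|\Delta_jF\|_F^2\Big)^{1/2}.$$
For a $d\times d$ matrix we have $\sum_j\|\Delta_jY\|_F^2\le d^2w(Y)^2$. Hence $\nu(Y)\le2\sqrt p\,\|w(Y)\|_2$.

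### 7.1 Noise and Gradients

Let $P_\rho=\prod_j(\rho I+(1-\rho)\mathbb E_j)$ and $T_t=P_{e^{-t}}$. Let $K$ contain each coordinate independently with probability $\rho$, and write $F_{K,z}(x)=F(z_K,x_{K^c})$. Then $P_\rho F(z)=\mathbb E_K\mathbb EF_{K,z}$.

Let $\mathcal H$ be the direct sum over $j$ of the spaces of centered square-integrable functions of $Z_j$. The *column gradient* $\nabla_{\rm c}F(z)$ sends a vector $\xi$ to
$$\bigoplus_j\big[x_j\mapsto (F-\mathbb E_jF)(x_j,z_{-j})\,\xi\big].$$
Its target is the original target space tensored with $\mathcal H$. The *row gradient* is $\nabla_{\rm r}F=(\nabla_{\rm c}F^*)^*$. Put
$$g(F)=\max\{\|\nabla_{\rm c}F\|_*,\ \|\nabla_{\rm r}F\|_*\}.$$
For Hermitian $Y$ we have $g(Y)\le\|u(Y)\|_2$.

**Lemma 7.1 (Stability and Smoothing).** *Let $\mathcal R$ be a bounded linear map from square-integrable Hilbert–Schmidt-valued functions to Hilbert–Schmidt operators. Put $F'(z)=\mathbb E_K\mathcal R(F_{K,z})$. Then $\nu(F')\le\|\mathcal R\|\,\nu(F)$. In particular, $\nu(P_\rho F)\le\nu(F)$. Furthermore,*
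$$g(P_\rho F)\le(1-\rho)^{-1/2}\|F\|_* .$$

*Proof.* For fixed $\widetilde z$, we have
$$\Delta_jF'=\mathbb E_K\big[\mathbf 1_{j\in K}\,\mathcal R((\Delta_jF)_{K,z})\big].$$
Jensen's inequality, applied to each term of $\nu$, gives the first claim.

The $j$th component of $\nabla_{\rm c}P_\rho F(z)\xi$ is
$$\frac{\rho}{1-\rho}\,\mathbb E_K\big[\mathbf 1_{j\notin K}\,(F_{K,z}\xi)_{\{j\}}\big].$$
The Cauchy–Schwarz and Bessel inequalities bound the sum of the squared norms by $(1-\rho)^{-1}P_\rho|F\xi|^2(z)$. Take the supremum over unit $\xi$ and integrate. The same argument applies to $F^*$. ∎

### 7.2 The Derivative of the Semigroup

For a finite family $A=(A_j)$ of Hilbert–Schmidt operators, define
$$s(A)^2=\max\Big\{\Big\|\sum A_j^*A_j\Big\|,\Big\|\sum A_jA_j^*\Big\|\Big\},$$
$$e(A)=\sqrt p\,\sup_{|x|=1}\Big\|\sum x_jA_j\Big\|_F+e^{-p}\Big(\sum\|A_j\|_F^2\Big)^{1/2}.$$
Appendix A proves that, for independent standard Gaussians $\gamma_j$,
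$$\Big\|\sum\gamma_jA_j\Big\|_*\le C\,(s(A)+e(A)). \tag{7.1}$$

**Lemma 7.2 (Derivative Bound).** *For $0\le\rho<1$,*
$$\Big\|\frac{d}{d\rho}P_\rho F\Big\|_*\le\frac{C\,g(F)}{\sqrt{1-\rho}}+\frac{C\,\nu(F)}{1-\rho}.$$

*Proof.* Obtain $W$ from $Z$ by resampling the coordinates outside $K$. Set
$$S_j=\mathbf 1_{j\notin K}\big[F(Z_j,W_{-j})-\mathbb E_jF(W)\big].$$
Differentiating the product that defines $P_\rho$ gives
$$\frac{d}{d\rho}P_\rho F(Z)=\frac1{1-\rho}\,\mathbb E\Big[\sum_jS_j\,\Big|\,Z\Big]. \tag{7.2}$$
The set $K$ is independent of $W$. Given both, the $Z_j$ with $j\notin K$ are fresh samples. Consequently the $S_j$ are independent and centered given $W$. Symmetrization and (7.1) yield
$$\Big\|\sum S_j\Big\|_*\le C\big(\|s(S)\|_2+\|e(S)\|_2\big).$$
Up to sign and the indicator, $S_j$ is a conditionally centered coordinate difference at $W$. Thus $\|e(S)\|_2\le2\nu(F)$.

Let $b=\|\sum S_j^*S_j\|^{1/2}$. The conditional mean of $\sum S_j^*S_j$ is $(1-\rho)(\nabla_{\rm c}F)^*\nabla_{\rm c}F$, evaluated at $W$. The family $A_j=S_j^*S_j$ satisfies $s(A)\le b\max_j\|S_j\|\le b\,e(S)$. It also satisfies $e(A)\le b\,e(S)$, because
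$$\Big\|\sum x_jS_j^*S_j\Big\|_F^2\le b^2\sum|x_j|^2\|S_j\|_F^2 .$$
A second use of symmetrization and (7.1) gives
$$\|b\|_2^2\le(1-\rho)\,g(F)^2+C\|b\|_2\,\nu(F).$$
Solve this inequality and repeat for the adjoints. We obtain $\|s(S)\|_2\le C\sqrt{1-\rho}\,g(F)+C\nu(F)$, which proves the lemma. ∎

### 7.3 Short Times

Let $Y$ be a $d\times d$ Hermitian function. Orthogonality of the $S_j$ in Frobenius norm bounds the $\|\cdot\|_*$ norm of (7.2) by $(1-\rho)^{-1/2}d\,\|w(Y)\|_2$. Integrate the derivative, using this bound within $d^{-2}$ of $\rho=1$ and Lemma 7.2 elsewhere. This gives
$$\|Y-P_\rho Y\|_*\le C\sqrt{1-\rho}\,\|u(Y)\|_2+C\|w(Y)\|_2\log^{3/2}(2d). \tag{7.3}$$
The case $\rho=0$ is (3.2).

## 8. Long Times

**Lemma 8.1.** *Let $Y$ be a $d\times d$ matrix function with $\|Y\|\le1$. If $m\ge1$ and $\rho\le c/\sqrt m$, then*
$$\|P_\rho Y\|_*\le2\,\mathrm{fl}_m(Y)+Cm\,\nu(Y)+2^{-m}.$$

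*Proof.* Let $\nabla^\omega$ be a composition of $k$ column gradients and $l$ row gradients, and put $r=k+l$. The blocks of $\nabla^\omega Y(z)$ are indexed by ordered tuples of coordinates. A block vanishes if a coordinate is repeated. For distinct coordinates forming a set $S$, its kernel is $\prod_{j\in S}(I-\mathbb E_j)Y(x_S,z_{S^c})$.

After the natural isometric embeddings, it follows that
$$\mathbb E\nabla^\omega Y=\sqrt{k!\,l!}\;Y^{[k,l]}.$$
The same description gives $\nabla^\omega P_\theta=\theta^rP_\theta\nabla^\omega$. Since $K$ avoids $S$ with probability $(1-\rho)^r$, it also gives
$$\nabla^\omega P_\rho Y(z)=\Big(\frac{\rho}{1-\rho}\Big)^r\,\mathbb E_K\big[\mathbb E\nabla^\omega Y_{K,z}\big].$$
Combine these identities with (2.1) and Lemma 7.1. For $\rho\le1/2$, the function $F=\nabla^\omega P_\rho Y$ satisfies
$$\|\mathbb EF\|\le\rho^r\sqrt{r!}\,\mathrm{fl}_r(Y),\qquad 
\nu(F)\le(2\rho)^r\sqrt{r!}\,\nu(Y),\qquad 
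\|F\|_*\le(4\rho)^r\sqrt{r!}. \tag{8.1}$$

Set $\theta=1-1/(2m)$. Integrating Lemma 7.2 over $[0,\theta]$ shows that every $F$ satisfies
$$\|P_\theta F\|_*\le\|\mathbb EF\|+C_1g(F)+C_1m\,\nu(F), \tag{8.2}$$
with a universal $C_1\ge1$.

For $0\le r\le m$, let $\rho_r=\rho\theta^{-r}\le2\rho$. Let $b_r$ be the maximum of $\|\nabla^\omega P_{\rho_r}Y\|_*$ over compositions of length $r$. Apply (8.2) to $F=\nabla^\omega P_{\rho_{r+1}}Y$ and use (8.1). With $\kappa=8\rho\sqrt m$, we find
$$b_r\le C_1b_{r+1}+\kappa^r\big(\mathrm{fl}_m(Y)+C_1m\,\nu(Y)\big)\quad(r<m),\qquad b_m\le\kappa^m .$$
Choose $c$ so that $C_1\kappa\le1/2$, and iterate. ∎

## 9. Backward Uniqueness

### 9.1 Comparing Two Times

**Lemma 9.1.** *There is a universal $q\in(1,2]$ with the following property. If $\|Y\|\le1$, then for every $t>0$ and every integer $r\ge1$,*
$$\|T_tY\|_*\le9^r\|T_{qt}Y\|_*+10^{-r}+18^r\nu(Y).$$

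*Proof.* Apply Lemma 7.2 to $T_aF$, integrate over the times in $[a,a+h]$, and use Lemma 7.1. Since $e^{-a}/(1-e^{-a})\le1/a$,
$$\|(T_a-T_{a+h})T_aF\|_*\le C\,\frac ha\,\big(\|F\|_*+\nu(F)\big).$$
Take $a=Mh/2$, where $M$ is a large universal integer. The operator $Q=T_{Mh}(I-T_h)$ then satisfies
$$\|QF\|_*\le\tfrac1{100}\big(\|F\|_*+\nu(F)\big),\qquad\nu(QF)\le2\nu(F).$$
By induction, $\|Q^rY\|_*\le100^{-r}+2^r\nu(Y)$.

Expand the identity $I=(T_h+(I-T_h))^{2r}$. Every term is divisible by $T_h^r$ or by $(I-T_h)^r$. Hence
$$I=A\,T_h^r+B\,(I-T_h)^r,$$
where $A$ and $B$ are polynomials in $T_h$. For each of them, the absolute values of the coefficients sum to at most $3^{2r}$. Since $T_h$ contracts $\|\cdot\|_*$, both operators have norm at most $9^r$.

Choose $h=t/(Mr)$ and apply the identity to $T_tY$. It reads
$$T_tY=A\,T_{(1+1/M)t}Y+B\,Q^rY .$$
The lemma follows with $q=1+1/M$. ∎

### 9.2 Proof of Theorem 3.1

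Set
$$t_0=c(\tau/s)^2,\qquad r_0=\lceil C/\tau\rceil,\qquad t_i=q^it_0,\qquad r_i=3^ir_0 .$$
Apply Lemma 9.1 successively with $(t,r)=(t_i,r_i)$. The factor accumulated before step $i$ is $9^{r_0+\dots+r_{i-1}}\le3^{r_i}$. Summing the errors, and using $54^{1/3}<4$, we get
$$\|T_{t_0}Y\|_*\le2(0.3)^{r_0}+2\cdot4^{r_k}\big(\|T_{t_k}Y\|_*+\nu(Y)\big). \tag{9.1}$$

We have $r_k=r_0(t_k/t_0)^a$ with $a=\log3/\log q$. Thus $r_k$ grows only polynomially in $t_k$. Let $k$ be the first index with $t_k\ge C_2\log(2s/\tau)$, where $C_2$ is a large universal constant. Then
$$e^{-t_k}\le c/\sqrt{4r_k}\qquad\text{and}\qquad r_k\le(2s/\tau)^C .$$

Lemma 8.1 therefore applies to $T_{t_k}Y$ with $4r_k$ in place of $m$. Its remainder $2^{-4r_k}$ outweighs the factor $4^{r_k}$ in (9.1), so
$$\|T_{t_0}Y\|_*\le4(0.3)^{r_0}+Cr_k4^{r_k}\big(\mathrm{fl}_{4r_k}(Y)+\nu(Y)\big).$$
The first term is at most $\tau/2$. By (7.3),
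$$\|Y-T_{t_0}Y\|_*\le\tau/2+C\|w(Y)\|_2\log^{3/2}(2d).$$
Add these bounds, and recall that $\nu(Y)\le2\sqrt p\,\|w(Y)\|_2$. The theorem follows for every $m\ge Cr_k$. ∎

## 10. Complements

### 10.1 The Hypotheses

Theorem 5.2 needs smallness of $v$. Let $X$ be diagonal, with entries that are independent normalized sums of many random signs. This matrix is $1$-equivariant with $\sigma=v=2$. Its mean spectral distribution is nearly Gaussian, yet it has eigenvalues of order $\sqrt{\log d}$.

Invariance of the law of $X$ cannot replace equivariance of the function. Add $2\gamma\gamma^*/d$ to a GOE matrix, where $\gamma$ is an independent standard Gaussian vector. The law is orthogonally invariant, but there is an outlier near $5/2$. Each $\gamma_a$ transforms with the sign of a single row, which Definition 5.1 excludes.

### 10.2 Quantitative Questions

Our results are sharp only at leading order. Theorem 5.2 requires $v\log^{3/2}(2d)/\sigma$ to be exponentially small in a power of $1/\varepsilon$. For Gaussian series, polynomial dependence is available [BBvH]. We do not know whether the same is true for general functions.

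## Appendix A. A Bound for Gaussian Series

We prove (7.1) by the argument of [BKNPW], with a Frobenius norm in place of the dimension. By Hermitian dilation, we may assume that the $A_j$ are self-adjoint. Put $G=\sum\gamma_jA_j$ and $w=\sup_{|x|=1}\|\sum x_jA_j\|_F$.

On vector-valued polynomials in $\gamma$, multiplication by $G$ equals $\mathcal A+\mathcal A^*$. Here $\mathcal A=\sum A_j\partial_j$ and $\partial_j^*=\gamma_j-\partial_j$. The relation $\partial_i\partial_j^*=\delta_{ij}+\partial_j^*\partial_i$ gives
$$\|\mathcal A^*\psi\|_2^2=\sum_j\|A_j\psi\|_2^2+\sum_{i,j}\mathbb E\langle A_i\partial_j\psi,A_j\partial_i\psi\rangle .$$
For any vectors $\xi_j$, the Cauchy–Schwarz inequality yields
$$\sum_{i,j}\langle A_i\xi_j,A_j\xi_i\rangle
=\sum_{a,b,c}\Big(\sum_i\overline{(A_i)_{ca}}\,\xi_{i,b}\Big)\Big(\sum_j(A_j)_{cb}\,\overline{\xi_{j,a}}\Big)\le w^2\sum_j|\xi_j|^2 .$$

If $\psi$ has degree at most $p$, then $\sum_j\|\partial_j\psi\|_2^2\le p\|\psi\|_2^2$. On such polynomials, $\mathcal A^*$ therefore has norm at most $b/2$, where $b=2(s(A)^2+pw^2)^{1/2}$. By duality the same bound holds for $\mathcal A$. Consequently,
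$$\mathbb E\operatorname{tr}G^{2p}=\sum_a\|G^pe_a\|_2^2\le b^{2p-2}f^2,\qquad f^2=\sum_j\|A_j\|_F^2 .$$
Thus $\|G\|_*\le b^{1-1/p}f^{1/p}\le e\max\{b,e^{-p}f\}$. ∎

## Appendix B. Proof of Lemma 3.2

Write $u=u(X)$, $w=w(X)$ and $D_j=\Delta_jX$. For $\zeta=t+iy$, let $R=(\zeta-X)^{-1}$ and $R_j=(\zeta-X+D_j)^{-1}$, so that $R-R_j=RD_jR_j$.

Use the Helffer–Sjöstrand formula with the extension $(h+iyh'-y^2h''/2)\chi(y/\varepsilon)$, where $\chi$ is a smooth cutoff. It gives
$$\Delta_jh(X)=\iint\omega(\zeta)\,RD_jR_j\,dt\,dy,\qquad|\omega(\zeta)|\le Cy^2\varepsilon^{-3}\mathbf 1_{|y|\le\varepsilon}.$$
The spectral theorem gives $\int RR^*\,dt=\int R_j^*R_j\,dt=(\pi/|y|)I$. Hence, for any family $M(t)$ of vectors or matrices,
$$\Big\|\int RM\,dt\Big\|_F^2\le\frac{\pi}{|y|}\int\|M\|_F^2\,dt. \tag{B.1}$$

Take vectors with $\sum|\xi_j|^2=1$. Then $\int|\sum_jD_jR_j\xi_j|^2\,dt\le\pi u^2/|y|$. By (B.1),
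$$\Big|\sum_j\Delta_jh(X)\,\xi_j\Big|\le C\int_{-\varepsilon}^{\varepsilon}\frac{y^2}{\varepsilon^3}\cdot\frac u{|y|}\,dy\le\frac{Cu}\varepsilon .$$
This is the first claim.

For a unit vector $x\in\mathbb C^n$, write
$$\sum_jx_jD_jR_j=\Big(\sum_jx_jD_j\Big)R-\sum_jD_j\,(x_jRD_jR_j).$$
The squared Frobenius norm of the first term has $t$-integral at most $\pi w^2/|y|$. Since $\|D_j\|_F\le w$, the corresponding integral for the second term is at most $\pi u^2w^2/|y|^3$. By (B.1),
$$\Big\|\sum_jx_j\Delta_jh(X)\Big\|_F\le C\int_{-\varepsilon}^{\varepsilon}\frac{y^2}{\varepsilon^3}\Big(\frac w{|y|}+\frac{uw}{y^2}\Big)dy\le\frac{Cw}\varepsilon\Big(1+\frac u\varepsilon\Big).\qquad∎$$
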